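# Lipschitz Equilibrium Problems That Are Solvable, Together with Their Duals, under All Convex Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a convex body in $\mathbf R^n$, $n\ge2$, and let $F$ be a Lipschitz bifunction on $K\times K$ that vanishes on the diagonal. We determine when the equilibrium problem of $F$ and its dual are both solvable on every compact convex subset of $K$, after every continuous convex perturbation. No convexity, monotonicity or differentiability of $F$ is assumed. This happens exactly when $F$ is tied, by an explicit inequality, to a monotone map $A$ and a locally Lipschitz function $\psi\ge0$ such that $A$ is locally cyclically monotone on $\{\psi>0\}$. Where $\psi=0$, the inequality of proper quasimonotonicity holds. Where $\psi>0$, finding a common solution is locally a minimization problem. Linear perturbations on triangles already force this structure.

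**Key words:** Equilibrium problem, Dual equilibrium problem, Proper quasimonotonicity, Nonconvex bifunctions, Monotone maps

## Introduction

Given a set $C$ and a real function $F$ on $C\times C$, the equilibrium problem asks for $\bar x\in C$ with $F(\bar x,y)\ge0$ for all $y\in C$ (see [4]). Its dual asks for $\bar y\in C$ with $F(x,\bar y)\le0$ for all $x\in C$.

Most existence theorems rest on one of two ideas. The first is the KKM principle [8]. For the dual problem it requires *proper quasimonotonicity* (pqm): $\min_{x\in E}F(x,y)\le0$ for every finite set $E$ and every $y\in\operatorname{co}E$. The second is the Weierstrass theorem, which covers $F(x,y)=\phi(y)-\phi(x)$ and extends to cyclically quasimonotone bifunctions [11].

Bianchi and Pini [3] proved that the first idea is the only one when $F(x,\cdot)$ is lower semicontinuous and quasiconvex. If such an $F$ vanishes on the diagonal, its dual problem is solvable on every compact convex subset if and only if $F$ is pqm. John [10] had obtained the analogue for Minty variational inequalities. Lassonde [12], using [2], showed that these inequalities remain solvable under all linear perturbations exactly when the operator is monotone.

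All these converses use the convexity of the sets $\{y:F(x,y)\le0\}$. Without it the characterization in [3] fails, as any continuous nonquasiconvex $\phi$ shows (see also [5]). What remains available are finite intersection conditions [6], which involve all finite subsets and do not describe the bifunctions that satisfy them. This paper gives such a description, for the two problems taken together and under convex perturbations.

Throughout, $K\subseteq\mathbf R^n$, $n\ge2$, is compact and convex with nonempty interior $U$. The bifunction $F:K\times K\to\mathbf R$ is $L$-Lipschitz in each variable, and $F(x,x)=0$. We write $x_t=x+t(y-x)$. A *test pair* $(C,h)$ consists of a nonempty compact convex set $C\subseteq K$ and a continuous convex function $h:C\to\mathbf R$. We consider the problems

$$\text{find }\bar x\in C:\quad F(\bar x,y)+h(y)-h(\bar x)\ge0\quad\forall y\in C,\tag{EP}$$

$$\text{find }\bar y\in C:\quad F(x,\bar y)+h(\bar y)-h(x)\le0\quad\forall x\in C.\tag{DEP}$$

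Both are solvable precisely when the perturbed bifunction satisfies the minimax equality on $C\times C$. Put

$$G(x,y)=\min\{F(x,y),-F(y,x)\}.$$

Then $G$ is $L$-Lipschitz in each variable, vanishes on the diagonal, and is monotone: $G(x,y)+G(y,x)\le0$. The common solutions of EP and DEP form the set

$$S(C,h)=\{x\in C:\ G(x,y)+h(y)\ge h(x)\ \ \forall y\in C\}.$$

The main result, Theorem 3.1, states that EP and DEP are solvable for all test pairs if and only if

$$G(x,y)\ \ge\ \inf_{0<t\le1}\frac1t\left(\int_0^t\langle A(x_s),y-x\rangle\,ds+\psi(x_t)-\psi(x)\right)\qquad\forall x,y\in U,$$

for some monotone map $A$ and some locally Lipschitz $\psi\ge0$ such that $A$ is locally cyclically monotone on $\{\psi>0\}$. For smooth $A$, the last condition reads $\psi\operatorname{curl}A=0$. Thus, in this setting, the two classical ideas are locally the only ones, and they can be combined within a single problem.

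Section 1 introduces the relevant class of bifunctions. Section 2 derives necessary conditions from solvability on triangles. Section 3 proves the existence theorem, constructs $A$ and $\psi$, and ends with counterexamples on the role of the hypotheses.

## 1. Bifunctions with a primitive

DEFINITION 1.1. A *primitive* of $F$ is a continuous function $I:U\times U\to\mathbf R$ such that $I(x,z)=I(x,y)+I(y,z)$ for all collinear $x,y,z$, and

$$G(x,y)\ge\inf_{0<t\le1}\frac{I(x,x_t)}t\qquad\forall x,y\in U.\tag{1.1}$$

In particular, $I(x,x)=0$ and $I(y,x)=-I(x,y)$. A primitive has the same solutions as $G$.

LEMMA 1.1. *Let $I$ be a primitive of $F$, let $D\subseteq U$ and $h:D\to\mathbf R$ be convex, and let $x\in D$. Then $G(x,\cdot)+h\ge h(x)$ on $D$ if and only if $I(x,\cdot)+h\ge h(x)$ on $D$.*

*Proof.* By the convexity of $h$, the first condition says that, for each $y\in D$ and with $c=h(x)-h(y)$, we have $G(x,x_t)\ge ct$ on $[0,1]$. The second says the same for $I$.

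If $I(x,x_t)\ge ct$ on $[0,1]$, then (1.1) applied to $(x,x_t)$ gives $G(x,x_t)\ge ct$.

Conversely, suppose that $G(x,x_t)\ge ct$ on $[0,1]$. Take $c'<c$ and let $t$ minimize $I(x,x_t)-c't$. Then $I(x_t,x_s)\ge c'(s-t)$ for all $s$, so (1.1) gives $G(x_t,x)\ge-c't$. By monotonicity $ct\le G(x,x_t)\le c't$, and so $t=0$. Hence $I(x,x_s)\ge c's$ for all $s$, and we let $c'\to c$. ∎

DEFINITION 1.2. A vector $p$ is a *support* at $x\in U$ if $G(x,y)\ge\langle p,y-x\rangle$ for all $y\in U$; in this case $x$ is a *support point*. Supports *relative to* an affine subspace $\Pi\ni x$ are defined in the same way, with $y\in U\cap\Pi$ and $p$ parallel to $\Pi$.

Given a primitive $I$, put
$$\Omega(x,y,z)=I(x,y)+I(y,z)+I(z,x).$$
A point of $U$ is a *potential point* if $\Omega$ vanishes on all triples in some neighbourhood of it. We say that $F$ *satisfies the alternative* if it has a primitive for which every point of $U$ is a support point or a potential point.

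The supports form the operator associated with the monotone bifunction $G$ in [9]. They have norm at most $L$. Hence the set of support points is closed in $U$, and likewise relative to $\Pi$.

REMARK 1.1. If $y=\sum\lambda_ix^i$ is a convex combination and a support point, then $\sum\lambda_iF(x^i,y)\le0$. So the pqm inequality holds at $y$, for $F$ and for all its linear perturbations. Near a potential point we have $I(x,y)=\phi(y)-\phi(x)$ for some $\phi$. By Lemma 1.1, $S(C,h)$ is then the set of minimizers of $\phi+h$ on $C$, for every $C$ in that neighbourhood.

LEMMA 1.2. *If $D\subseteq U$ is convex and its relative interior $\operatorname{ri}D$ consists of potential points, then $\Omega$ vanishes on all triples in $D$.*

*Proof.* Since $I$ is additive along lines, $\Omega$ is additive when an oriented triangle is cut into four by the midpoints of its sides. Repeated subdivision and compactness give $\Omega=0$ in $\operatorname{ri}D$, and continuity extends this to $D$. ∎

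DEFINITION 1.3. A *compatible pair* consists of a monotone map $A:U\to\mathbf R^n$, not necessarily continuous, and a locally Lipschitz function $\psi:U\to[0,\infty)$, such that $A$ is cyclically monotone on some ball around each point where $\psi>0$. We put

$$I_{A,\psi}(x,y)=\int_0^1\langle A(x_t),y-x\rangle\,dt+\psi(y)-\psi(x).$$

PROPOSITION 1.1. *If $(A,\psi)$ is a compatible pair and $I=I_{A,\psi}$ satisfies (1.1), then $I$ is a primitive for which $F$ satisfies the alternative.*

*Proof.* Additivity along lines is clear. To prove continuity, let $(x^k,y^k)\to(x,y)$. The map $A$ is locally bounded, being monotone on an open set, and $a(t)=\langle A(x_t),y-x\rangle$ is nondecreasing. For $0<t<1$, monotonicity shows that each cluster point $p$ of $A(x^k_t)$ satisfies $a(t-)\le\langle p,y-x\rangle\le a(t+)$. So the integrands converge almost everywhere and boundedly.

If $\psi(x)=0$, then $I(x,y)\ge\langle A(x),y-x\rangle$ for all $y$, and $x$ is a support point by (1.1). If $\psi(x)>0$, then near $x$ the map $A$ is a selection of the subdifferential of a convex function $f$ [15, Theorem 24.8]. There $I$ is the increment of $f+\psi$, so $x$ is a potential point. ∎

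EXAMPLE: Let $K$ be the disc $|x|\le3$ in $\mathbf R^2$, and let $R$ be the rotation by $\pi/2$. Take a smooth $\chi$ supported in the unit disc and equal to $1$ near $0$. For small $\varepsilon>0$, the map $A(x)=x+\varepsilon\chi(x)Rx$ is monotone. It forms a compatible pair with every Lipschitz $\psi\ge0$ that vanishes on the unit disc. The bifunction $F=I_{A,\psi}$ is Lipschitz and satisfies (1.1), because $G=F$.

Near $0$ we have $F(x,y)=\frac12(|y|^2-|x|^2)+\varepsilon\det(x,y)$. Thus $F$ is positive along the three positively oriented sides of a small equilateral triangle centred at $0$, and it is not cyclically quasimonotone. If $\psi$ has a high peak in $U$, then $F$ is not pqm either. Nevertheless, Theorem 3.1 will give a solution for every test pair.

## 2. Necessary conditions

In this section we assume:

(T) *EP and DEP are both solvable whenever $C\subseteq K$ is a triangle and $h$ is linear.*

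Let $\Lambda\subseteq\mathbf R^2$ be the triangle with vertices $e_0=(0,0)$, $e_1=(1,0)$, $e_2=(0,1)$, and write $\lambda_0=1-\lambda_1-\lambda_2$. Given $v_0,v_1,v_2\in U$, possibly collinear, put $v(\lambda)=\sum\lambda_iv_i$ and

$$\sigma(q)=\{\lambda\in\Lambda:\ G(v(\lambda),v(\mu))\ge\langle q,\mu-\lambda\rangle\ \ \forall\mu\in\Lambda\},\qquad q\in\mathbf R^2.$$

The map $\sigma$ is monotone and has a closed graph. Taking $\mu=\lambda+\lambda_i(e_j-e_i)$ shows that

$$\langle q,e_j-e_i\rangle>L|v_j-v_i|\ \Longrightarrow\ \lambda_i=0\ \text{ for all }\lambda\in\sigma(q).\tag{2.1}$$

LEMMA 2.1. *The set $\sigma(q)$ is nonempty for every $q$.*

*Proof.* By approximation we may suppose that $v_0,v_1,v_2$ span a nondegenerate triangle $T$. Let $x(p)$ and $y(p)$ be arbitrary solutions of EP and DEP on $T$ with $h=-\langle p,\cdot\rangle$. Testing each against the other gives
$$\langle p'-p,\ y(p')-x(p)\rangle\ge0.$$

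For a coordinate vector $d$, put $\alpha(t)=\langle d,x(p+td)\rangle$ and $\beta(t)=\langle d,y(p+td)\rangle$. Then $\alpha(t)\le\beta(t')\le\alpha(t'')$ whenever $t<t'<t''$. So $\alpha=\beta$ outside a countable set, whatever solutions were chosen.

Consider the set of those $p$ for which some solution of EP and some solution of DEP differ in the coordinate $d$. It is an $F_\sigma$ set and meets each line parallel to $d$ in a countable set, so it is null. Thus a common solution exists for almost every $p$, and for every $p$ by passing to the limit. ∎

The next lemma transfers the property of being a solution from one point to another that is tied with it.

LEMMA 2.2. *Let $k$ be affine on $\Lambda$, let $k_i=k(e_i)$, and put $E(\lambda)=G(v_0,v(\lambda))+k(\lambda)-k_0$. Suppose that $E(e_1)=0$ and that $E(\lambda)\ge\gamma(\lambda_0\lambda_1+\lambda_2)$ on $\Lambda$ for some $\gamma>0$. Then $G(v_1,v_2)+k_2-k_1\ge0$.*

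*Proof.* For $\delta>0$ put $k^\delta(\mu)=k(\mu)-\delta\mu_1$. Lemma 2.1 gives $\lambda$ such that
$$G(v(\lambda),v(\mu))+k^\delta(\mu)-k^\delta(\lambda)\ge0\qquad\forall\mu\in\Lambda.$$
The choice $\mu=e_0$ and monotonicity yield $\gamma(\lambda_0\lambda_1+\lambda_2)\le E(\lambda)\le\delta\lambda_1$.

If $\lambda_1=0$, then $\lambda=e_0$, and the choice $\mu=e_1$ gives $-\delta\ge0$. So $\lambda_1>0$, whence $\lambda_0,\lambda_2\le\delta/\gamma$. Now take $\mu=e_2$ and let $\delta\to0$. ∎

We can now define the candidate primitive. For $x,y\in U$ and $c\in\mathbf R$, Lemma 2.1 and (2.1) provide $\tau=\tau(c)\in[0,1]$ with
$$G(x_\tau,x_t)\ge c(t-\tau)\qquad\forall t\in[0,1].$$
Every such selection is nondecreasing in $c$, so $\tau(c)$ is unique for all but countably many $c$. It equals $0$ for $c<-L|x-y|$ and $1$ for $c>L|x-y|$. Fix $M>L\operatorname{diam}K$ and set

$$I(x,y)=M-\int_{-M}^M\tau(c)\,dc.\tag{2.2}$$

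Then $|I(x,y)|\le L|x-y|$. The value $\tau(c)$ is continuous in $(x,y)$ wherever it is unique, so $I$ is continuous by dominated convergence. Moreover,

$$G(x,x_t)\ge ct\ \text{ on }[0,1]\ \Longrightarrow\ I(x,y)\ge c,\tag{2.3}$$

since in that case $\tau$ vanishes below $c$.

To compare the values of $I$ on the three sides of a triangle we use Minty's parametrization, in the manner of [1]. The map $B=\operatorname{co}\sigma$ is monotone and upper semicontinuous, with nonempty compact convex values, and hence is maximal monotone. By Minty's theorem [13], each $w\in\mathbf R^2$ can be written uniquely as
$$w=P(w)+Q(w),\qquad P(w)\in B(Q(w)),$$
and the maps $P,Q$ are monotone and $1$-Lipschitz.

Call $w$ *regular* if $DP(w)$ and $DQ(w)$ exist and are invertible. At a regular point,

$$P(w)\in\operatorname{int}\Lambda\qquad\text{and}\qquad\sigma(Q(w))=\{P(w)\}.\tag{2.4}$$

Indeed, if $P(w)\in\partial\Lambda$, a nonzero linear function of $P$ has a maximum at $w$, and $DP(w)$ is singular. If $B(Q(w))$ is not a singleton, $Q$ is constant on a segment issuing from $w$, and $DQ(w)$ is singular.

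LEMMA 2.3. *If $DP$ is symmetric at almost every regular point, then $I(v_0,v_2)=I(v_0,v_1)+I(v_1,v_2)$.*

*Proof.* A singular monotone $2\times2$ matrix $N$ is symmetric, because $Nd=0$ implies $N^{\top}d=0$. Since $DP+DQ=\mathrm{Id}$, it follows that $DP$ is symmetric almost everywhere. So $P$ is the gradient of a convex function.

By Moreau's theorem [14, Corollaire 10.c], a $1$-Lipschitz gradient of a convex function equals $(\mathrm{Id}+\partial g)^{-1}$ for a proper lower semicontinuous convex $g$. Therefore $\lambda\in\sigma(q)$ implies $q\in\partial g(\lambda)$.

Fix $i\ne j$ and take $(x,y)=(v_i,v_j)$. Given $c$, by (2.1) we can choose $q$ with $\langle q,e_j-e_i\rangle=c$ and $\sigma(q)\subseteq[e_i,e_j]$. So $\tau(c)$, whenever it is unique, attains the maximum in
$$m(c)=\max_{0\le t\le1}\big(ct-g(e_i+t(e_j-e_i))\big).$$
Hence $m'=\tau$ almost everywhere, $m(-M)=-g(e_i)$ and $m(M)=M-g(e_j)$. By (2.2), $I(v_i,v_j)=g(e_j)-g(e_i)$. ∎

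PROPOSITION 2.1. *Under (T), the function (2.2) is a primitive of $F$.*

*Proof.* If $v_0,v_1,v_2$ are collinear, there is $d\ne0$ with $v(\lambda+td)=v(\lambda)$ for all $\lambda$ and $t$. For $\lambda\in\sigma(q)\cap\operatorname{int}\Lambda$ this gives $\langle q,d\rangle=0$, and then $\lambda+td\in\sigma(q)$ for small $t$. By (2.4) there are no regular points, so Lemma 2.3 gives additivity along lines.

To prove (1.1), let $c<\inf_tI(x,x_t)/t$ and $\tau=\tau(c)$. Applying (2.3) to the pair $(x_\tau,x)$ gives $I(x_\tau,x)\ge-c\tau$, that is, $I(x,x_\tau)\le c\tau$. Hence $\tau=0$, and $G(x,y)\ge c$. ∎

LEMMA 2.4. *Let $v_0,v_1,v_2\in U$ span a triangle $T$ and a plane $\Pi$. Suppose that almost every $x\in T$, with respect to area, satisfies one of the following:*

*a) $x$ is a potential point;*

*b) $x$ is not a support point relative to $\Pi$.*

*Then $\Omega(v_0,v_1,v_2)=0$.*

*Proof.* Identify $\Pi$ with $\mathbf R^2$ and $T$ with $\Lambda$ through $v$, and use the Euclidean structure of $\mathbf R^2$. By the area formula [7], the regular points that $P$ sends into a given null set form a null set. By Lemma 2.3, it therefore suffices to show that $DP(w)$ is symmetric when $w$ is regular and $x=P(w)$ satisfies a) or b). Put $q_0=Q(w)$.

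We claim that there are a closed disc $D\subseteq T$ centred at $x$, a function $f$ and a number $\rho\ge0$ such that, for $q$ near $q_0$ and $x'\in\sigma(q)$,

$$f(y)\ge f(x')+\langle q,y-x'\rangle-\rho|y-x'|^2\qquad\forall y\in D.\tag{2.5}$$

*The claim implies symmetry.* By (2.4), $x'\to x$ and $q+x'\to w$ as $q\to q_0$. Since $DQ(w)$ is invertible,
$$x'=x+N(q-q_0)+o(|q-q_0|),\qquad N=DP(w)\,DQ(w)^{-1}.$$
Take a closed polygon with vertices $d_i$, and points $x^i\in\sigma(q_0+\varepsilon d_i)$. Add the inequalities (2.5) with $x'=x^i$ and $y=x^{i+1}$, divide by $\varepsilon^2$, and let $\varepsilon\to0$. This gives
$$\sum_i\langle d_i,N(d_{i+1}-d_i)\rangle\le\rho\sum_i|N(d_{i+1}-d_i)|^2.$$
Use finer and finer regular polygons inscribed in the unit circle, with both orientations. The right side tends to $0$, so the field $d\mapsto N^{\top}d$ has zero circulation on the circle. Thus $N$ is symmetric, and so is $DP(w)=N(\mathrm{Id}+N)^{-1}$.

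*Proof of the claim in case a).* Take $D$ small, $f=I(x,\cdot)$ and $\rho=0$, and apply Lemma 1.1.

*Proof of the claim in case b).* After a linear perturbation of $G$, we may assume that $q_0=0$. Then $G(x,\cdot)\ge0$ on $T$, which is a neighbourhood of $x$ in $\Pi$, while $G(x,y_0)<0$ for some $y_0\in U\cap\Pi$. Put $C=\operatorname{co}(T\cup\{y_0\})$. The function $-G(x,y)/|y-x|^2$ attains a positive maximum $\kappa$ on $C\setminus\{x\}$, say at $b$. With $h=\kappa|\cdot-x|^2$ we have
$$G(x,\cdot)+h\ge0\ \text{ on }C,\qquad G(x,b)+h(b)=0.$$

For $z\in C$ and $\eta>0$, apply Lemma 2.2 to the points $x,b,z$ with values $0,\ h(b),\ h(z)+\eta$. Its hypothesis holds, because $E(\lambda)\ge\kappa|b-x|^2\lambda_0\lambda_1+\eta\lambda_2$. Put $f=G(b,\cdot)$ and $\beta_0=h(b)>0$. Letting $\eta\to0$, and using $f(x)\le-G(x,b)$, we obtain

$$f+h\ge\beta_0\ \text{ on }C,\qquad f(x)=\beta_0.\tag{2.6}$$

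Fix a closed disc $D\subseteq T$ centred at $x$, and $\theta\in(0,\frac14]$ with $x+\theta(b-x)\in\operatorname{int}D$. For small $q$ and $x'\in\sigma(q)$, put
$$h'(y)=2\kappa|y-x'|^2-\langle q,y-x'\rangle.$$
Let $u$ minimize $f+h'$ on $D$, with minimum value $\beta$. As $q\to0$, we have $h'\to2h$ uniformly on $C$. By (2.6), then, $u\to x$ and $\beta\to\beta_0$.

We now check the hypothesis of Lemma 2.2 for the points $b,u,x'$ with values $\beta,\ h'(u),\ \eta$. Clearly $E(e_1)=0$. With $t=\lambda_0$, the point corresponding to $\lambda$ is $y=tb+(1-t)z$, where $z\in[u,x']$. Also
$$k(\lambda)=t\beta+(1-t)m+\eta\lambda_2,$$
where $m$ is the corresponding convex combination of $h'(u)$ and $h'(x')=0$. Thus $m\ge h'(z)$. As $q\to0$, we have $z\to x$ and $m\to0$ uniformly in $\lambda$.

If $t\le\theta$ and $q$ is small, then $y\in D$, so $f(y)\ge\beta-h'(y)$ and
$$E-\eta\lambda_2\ge t\big(\beta-h'(b)+2\kappa(1-t)|b-z|^2\big)=t\big((1-2t)\beta_0+o(1)\big).$$
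If $t\ge\theta$, then (2.6) gives
$$E-\eta\lambda_2\ge(1-t)\big(\beta_0-\beta+m-h(z)+\kappa t|b-z|^2\big)=(1-t)\big(t\beta_0+o(1)\big).$$
So, for all small $q$ and every $\eta>0$, we have $E\ge\frac12\theta\beta_0\lambda_0\lambda_1+\eta\lambda_2$.

Lemma 2.2, with $\eta\to0$, yields $G(u,x')\ge h'(u)$. Adding the inequality $G(x',u)\ge\langle q,u-x'\rangle$ gives $2\kappa|u-x'|^2\le0$. Hence $x'=u$ minimizes $f+h'$ on $D$, which is (2.5) with $\rho=2\kappa$. ∎

PROPOSITION 2.2. *Under (T), $F$ satisfies the alternative with the primitive (2.2).*

*Proof.* Let $\Sigma$ be the set of points of $U$ that are not potential points. It is closed in $U$.

*Step 1: each point of $\Sigma$ is a support point relative to every line through it.* Suppose that $x$ has no support relative to the line with direction $d$. Then
$$t_2G(x,x+t_1d)+t_1G(x,x-t_2d)<0$$
for some $t_1,t_2>0$ with both endpoints in $U$. This persists when $x$ varies in a small ball $W$ around it and $d$ varies slightly.

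Fix $o=x+\varepsilon d\in W$ with $\varepsilon>0$. If $y,y'$ are close to $x$, no point of $W$ has a support relative to the line through it with direction $o-y$. Lemma 2.4, or collinearity, gives $\Omega(o,y,y')=0$. So $I(y,y')=I(o,y')-I(o,y)$ near $x$, and $x\notin\Sigma$.

*Step 2: almost every point of $\Sigma$ is a support point.* Along each line, $I$ is the increment of a Lipschitz function. So, for almost every $x$, the two-sided limit
$$D_d(x)=\lim_{t\to0}I(x,x+td)/t$$
exists for all $d\in\mathbf Q^n$.

Fix independent $d,d'\in\mathbf Q^n$ and a plane $\Pi$ parallel to them. If $x$ has a support $q$ relative to $\Pi$, then by Lemma 1.1 each of these limits in a direction of $\Pi$, if it exists, is the scalar product of that direction with $q$. The other points of $U\cap\Pi$ form a relatively open set. By Lemma 2.4, on that set $I$ is locally the increment of a Lipschitz function, to which Rademacher's theorem applies. Hence $D_{d+d'}=D_d+D_{d'}$ almost everywhere in $U\cap\Pi$.

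By Fubini's theorem, for almost every $x\in U$ there is $p$ with $D_d(x)=\langle p,d\rangle$ for all $d\in\mathbf Q^n$. If such an $x$ lies in $\Sigma$, Step 1 and Lemma 1.1 give $I(x,y)\ge\langle p,y-x\rangle$ whenever $y-x\in\mathbf Q^n$. By continuity this holds on $U$, so $p$ is a support at $x$.

*Step 3.* If $x$ is not a support point, take an open ball $W\subseteq U$ around $x$ without support points. By Step 2, $\Sigma\cap W$ is null. Given a triangle in $W$, almost every small translate of it meets $\Sigma$ in a set of zero area. Lemma 2.4 and continuity give $\Omega=0$ in $W$. So $x$ is a potential point. ∎

## 3. Equilibrium problems for bifunctions satisfying the alternative

Suppose that $F$ satisfies the alternative with a primitive $I$. A solution will be found in two moves. The KKM principle, applied to the supports alone, gives a point $a$. The Weierstrass theorem then gives a minimizer of $I(a,\cdot)+h$.

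Let $C\subseteq U$ be compact and convex. Let $h$ be a $C^1$ function on $\mathbf R^n$ such that $h-\kappa|\cdot|^2$ is convex, with $\kappa>0$. Put
$$J(x,y)=I(x,y)+h(y)-h(x),\qquad H(x,y)=G(x,y)+h(y)-h(x),$$
$$\mathcal Z=\{(z,\ p+\nabla h(z)):\ z\in C,\ p\text{ is a support at }z\}.$$
The set $\mathcal Z$ is compact, possibly empty. By Lemma 1.1,

$$\min\{J(z,y),H(z,y)\}\ge\langle q,y-z\rangle+\kappa|y-z|^2\qquad\forall(z,q)\in\mathcal Z,\ y\in C.\tag{3.1}$$

LEMMA 3.1. *Suppose that $a\in C$ satisfies*

$$\langle q,z-a\rangle\ge\kappa|z-a|^2\qquad\forall(z,q)\in\mathcal Z.\tag{3.2}$$

*Among the minimizers of $J(a,\cdot)$ on $C$, let $s$ be nearest to $a$. Then $s\in S(C,h)$.*

*Proof.* We must show that $J(s,c)\ge0$ for $c\in C$. This is clear if $a,s,c$ are collinear, so suppose that they span a triangle $T$. Choose a vector $\ell$ with $\langle\ell,s-a\rangle=0$ and $\langle\ell,c-s\rangle>0$. Let $J'$ and $H'$ be obtained from $J$ and $H$ by adding $\langle\ell,y-x\rangle$. Let $L'$ be a Lipschitz constant for both $H$ and $H'$ on $T$. Since $\ell$ can be arbitrarily small, it suffices to show that
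$$Y=\{y\in T\setminus\{s\}:\ J'(s,y)\le0\}$$
is empty.

By the choice of $s$, the set $Y$ misses $[a,s]$. For each $y\in Y$, the triangle $asy$ has a support point in its relative interior. Otherwise Lemma 1.2 would give $J(s,y)=J(a,y)-J(a,s)\ge0$, and so $J'(s,y)>0$.

We use the following *sweeping construction*. Suppose that a triangle $ouv$ has support points in its relative interior. Write them as $o+t(w-o)$, with $0<t<1$ and $w\in(u,v)$. In the closure of the set of these $w$, let $\bar w$ be the point nearest to $u$. Then $\Omega$ vanishes on $\operatorname{co}\{o,u,\bar w\}$, by Lemma 1.2 or by collinearity. Moreover, for each $\varepsilon>0$ there are a support point $z$ in the relative interior of $ouv$ and a point $\bar z\in[o,\bar w]$ such that
$$|z-\bar z|\le\varepsilon|z-o|.$$
To obtain them, take $w$ close to $\bar w$ and put $\bar z=o+t(\bar w-o)$.

*Step 1: $s$ is not in the closure of $Y$.* Suppose that $y_k\in Y$ and $y_k\to s$. Sweep with $(o,u,v)=(s,a,y_k)$ and $\varepsilon=1/k$, obtaining $(z_k,q_k)\in\mathcal Z$ and $\bar z_k$. On $\operatorname{co}\{s,a,\bar w_k\}$ we have $J(s,\cdot)=J(a,\cdot)-J(a,s)\ge0$. So $H(s,\bar z_k)\ge0$ by Lemma 1.1, and

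$$\langle q_k,s-z_k\rangle\le H(z_k,s)\le-H(s,z_k)\le L'|z_k-s|/k.\tag{3.3}$$

The ray from $a$ through $z_k$ meets $[s,y_k]$ at a point $u_k$, and $u_k\to s$. By (3.1) and (3.2),
$$J(a,u_k)=J(a,z_k)+J(z_k,u_k)\ge J(a,s)+\kappa|u_k-z_k|^2.$$
Hence $z_k\to s$. Passing to a subsequence, we may assume that
$$q_k\to q,\qquad d_k=\frac{z_k-s}{|z_k-s|}\to d,\qquad\frac{y_k-s}{|y_k-s|}\to d'.$$
Then $(s,q)\in\mathcal Z$. We have $\langle q,s-a\rangle>0$ by (3.2), and $\langle q,d\rangle\ge0$ by (3.3).

Since $z_k$ is interior to the triangle $say_k$, we can write
$$\frac{y_k-s}{|y_k-s|}=\alpha_kd_k+\beta_k(s-a),\qquad\alpha_k,\beta_k\ge0.$$
The two inequalities for $q$ show that $d$ is not a positive multiple of $a-s$, so these coefficients are bounded. It follows that $\langle q,d'\rangle\ge0$.

Thus $d'$ is not a positive multiple of $a-s$ either. As it is tangent to $T$ at $s$, we get $\langle\ell,d'\rangle>0$. Now (3.1) gives $J'(s,y_k)\ge\langle q+\ell,y_k-s\rangle>0$ for large $k$, a contradiction.

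*Step 2: $Y$ is empty.* By Step 1, $Y$ is compact. If it is nonempty, let $y$ minimize $\langle\ell,\cdot\rangle$ on $Y$. On the triangle $T'=asy$ we then have $J'(s,\cdot)\ge0$, and $J'(s,y)=0$.

Let $(z,q)\in\mathcal Z$ with $z=\alpha a+\beta s+\gamma y\in\operatorname{ri}T'$ in barycentric coordinates, and put $q'=q+\ell$. By (3.2), $\langle q',z-a\rangle\ge\kappa|z-a|^2$. By (3.1) and $J'(z,s)\le0$, also $\langle q',z-s\rangle\ge\kappa|z-s|^2$. Since $\gamma(y-z)=\alpha(z-a)+\beta(z-s)$ and $0<\gamma\le1$, another use of (3.1) gives

$$H'(z,y)\ge\kappa\big(\alpha|z-a|^2+\beta|z-s|^2+|z-y|^2\big)\ge c_0|z-y|,\tag{3.4}$$

with $c_0>0$ independent of $z$. For the last inequality, use $\alpha+\beta\ge|z-y|/\operatorname{diam}T'$ when $z$ is near $y$, and the third term otherwise.

Sweep with $(o,u,v)=(y,s,a)$ and $\varepsilon<c_0/L'$. On $\operatorname{co}\{y,s,\bar w\}$ we have $J'(y,\cdot)=J'(s,\cdot)\ge0$, so $H'(y,\bar z)\ge0$ by Lemma 1.1. Then
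$$H'(z,y)\le-H'(y,z)\le L'\varepsilon|z-y|,$$
which contradicts (3.4). ∎

PROPOSITION 3.1. *If $F$ satisfies the alternative, then $S(C,h)\ne\emptyset$ for every test pair.*

*Proof.* First let $C$ and $h$ be as in Lemma 3.1. For $(z_i,q_i)\in\mathcal Z$, (3.1) gives $\langle q_i-q_j,z_i-z_j\rangle\ge2\kappa|z_i-z_j|^2$. So every convex combination $a=\sum\lambda_iz_i$ satisfies
$$\sum_i\lambda_i\langle q_i,z_i-a\rangle=\sum_{i<j}\lambda_i\lambda_j\langle q_i-q_j,z_i-z_j\rangle\ge2\kappa\sum_i\lambda_i|z_i-a|^2.$$
Thus the closed sets $\{a\in C:\langle q,z-a\rangle\ge\kappa|z-a|^2\}$, indexed by $(z,q)\in\mathcal Z$, have the KKM property. By [8], some $a\in C$ satisfies (3.2), and Lemma 3.1 applies.

If $C$ meets $\partial K$, shrink it towards a point of $U$ and pass to the limit. Finally, a continuous convex function on $C$ is a uniform limit of maxima of finitely many affine functions, and hence of smooth strongly convex functions on $\mathbf R^n$. A second passage to the limit completes the proof. ∎

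It remains to construct $A$ and $\psi$. For $F(x,y)=\phi(y)-\phi(x)$ one can take for $A$ a subgradient of the convex envelope of $\phi$, and for $\psi$ the difference between $\phi$ and that envelope. The following proof imitates this in the absence of a global $\phi$.

PROPOSITION 3.2. *Under (T), the primitive (2.2) equals $I_{A,\psi}$ for a compatible pair such that $\{\psi=0\}$ is the set of support points.*

*Proof.* Fix a convex body $C\subseteq U$ and $\kappa\in(0,1]$. Put $J_0(x,y)=I(x,y)+\kappa(|y|^2-|x|^2)$. Then $|J_0(x,y)|\le L_1|x-y|$, with $L_1$ independent of $C$ and $\kappa$.

Let $J_p$, $\mathcal Z_p$ and $S_p$ denote $J$, $\mathcal Z$ and $S(C,h)$ for $h=\kappa|\cdot|^2-\langle p,\cdot\rangle$. By Propositions 2.2 and 3.1, $S_p\ne\emptyset$. The map $p\mapsto\operatorname{co}S_p$ is monotone and upper semicontinuous.

If $C$ contains the closed ball of radius $r$ around $x$, testing $y\in S_p$ against $x+rp/|p|$ gives
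$$\langle p,y-x\rangle\ge r|p|-L_1\operatorname{diam}K.$$
By Kakutani's theorem, $x\in\operatorname{co}S_p$ for some $p$. Every such $p$ satisfies

$$|p|\le L_1\operatorname{diam}K/r.\tag{3.5}$$

Call $(x,p)$ *admissible* if $x\in\operatorname{int}C\cap\operatorname{co}S_p$, and put $\Psi(x,p)=-\min_CJ_p(x,\cdot)\ge0$.

*Step 1: if $(x,p)$ is admissible, then $J_p(x,y)=-\Psi(x,p)$ for all $y\in S_p$.* From (3.1) and $J_p(z,y)\le0$ we get

$$\langle q,z-y\rangle\ge\kappa|z-y|^2\qquad\forall y\in S_p,\ (z,q)\in\mathcal Z_p.\tag{3.6}$$

By convexity, $a=x$ satisfies (3.2). So, by Lemma 3.1, some point of $S_p$ minimizes $J_p(x,\cdot)$.

If $S_p$ is not a singleton, averaging (3.6) shows that $\operatorname{ri}\operatorname{co}S_p$ contains no support point. So $\Omega$ vanishes on $\operatorname{co}S_p$. Since $J_p=0$ on $S_p\times S_p$, the function $J_p(x,\cdot)$ is constant on $S_p$.

*Step 2: if $(x',p')$ is admissible, then every admissible $(x,p)$ with $x$ close enough to $x'$ satisfies*

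$$J_0(x,x')+\Psi(x,p)-\Psi(x',p')\ge\langle p,x'-x\rangle.\tag{3.7}$$

If $x'\in S_{p'}$, then $\Psi(x',p')=0$, and (3.7) follows from the definition of $\Psi(x,p)$.

Otherwise write $x'=\sum\lambda_iy_i$ with $y_i\in S_{p'}$. By (3.6), every $(z,q)\in\mathcal Z_{p'}$ satisfies
$$\langle q,z-x'\rangle\ge\kappa\sum\lambda_i|z-y_i|^2\ge\kappa\sum\lambda_i|x'-y_i|^2>0.$$
So there is a ball $W\subseteq C$ around $x'$ such that $\langle q,z-w\rangle>0$ for all $w\in W$ and all $(z,q)\in\mathcal Z_{p'}$. Since also $\langle q,z-y_i\rangle\ge0$, no segment $(y_i,w]$ contains a support point. Hence $\Omega(x,x',y_i)=0$ for $x\in W$. With Step 1, this gives
$$\begin{aligned}\Psi(x,p)&\ge-J_0(x,y_i)+\langle p,y_i-x\rangle\\&=-J_0(x,x')+\Psi(x',p')-\langle p',y_i-x'\rangle+\langle p,y_i-x\rangle.\end{aligned}$$
Averaging with the weights $\lambda_i$ proves (3.7).

*Step 3: decomposition on $\operatorname{int}C$.* Taking $x=x'$ in (3.7) shows that $\Psi(x,p)=\psi_C(x)$ does not depend on the admissible $p$. By (3.5) and upper semicontinuity, $\psi_C$ is continuous. It vanishes at the support points, because $z\in S_{p+2\kappa z}$ when $p$ is a support at $z$. Choose an admissible $p=A_C(x)$ for each $x$. The map $A_C$ is monotone.

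For $x,y\in\operatorname{int}C$, put $g(t)=J_0(x,x_t)-\psi_C(x_t)$ and $a(t)=\langle A_C(x_t),y-x\rangle$. By (3.7), for each $t'$ we have $g(t')-g(t)\ge a(t)(t'-t)$ when $t$ is near $t'$. Since $a$ is nondecreasing, the continuous function $g(t)-\int_0^ta$ has everywhere a nonnegative lower left Dini derivative and a nonpositive upper right Dini derivative. It is therefore constant. In particular,

$$J_0(x,y)-\psi_C(y)+\psi_C(x)\ge\langle A_C(x),y-x\rangle.\tag{3.8}$$

*Step 4: passage to the limit.* Let $C$ run through a sequence of convex bodies exhausting $U$, and let $\kappa\to0$. By (3.5) and (3.8), the maps $A_C$ and $\psi_C$ are locally uniformly bounded, and the $\psi_C$ are locally uniformly Lipschitz. Along a subsequence, $\psi_C$ converges locally uniformly to a locally Lipschitz $\psi\ge0$ that vanishes at the support points.

Let $A(x)$ be a cluster point of $A_C(x)$ along this subsequence. Using (3.8) for $(x,y)$ and for $(y,x)$, we obtain

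$$\langle A(x),y-x\rangle\le I(x,y)-\psi(y)+\psi(x)\le\langle A(y),y-x\rangle\qquad\forall x,y\in U.\tag{3.9}$$

So $A$ is monotone, and summing over finer and finer partitions of $[x,y]$ gives $I=I_{A,\psi}$.

If $\psi(x)=0$, then (3.9) and (1.1) show that $x$ is a support point. If $\psi(x)>0$, then $x$ is not a support point, so it is a potential point. The middle term of (3.9) is then the increment of a function near $x$, and $A$ is cyclically monotone there. ∎

We can now state the main result.

THEOREM 3.1. *Let $K\subseteq\mathbf R^n$, $n\ge2$, be compact and convex with nonempty interior $U$. Let $F:K\times K\to\mathbf R$ be Lipschitz and vanish on the diagonal. The following conditions are equivalent:*

*i) EP and DEP have a common solution for every nonempty compact convex $C\subseteq K$ and every continuous convex $h:C\to\mathbf R$;*

*ii) EP and DEP are both solvable for every triangle $C\subseteq K$ and every linear $h$;*

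*iii) $F$ has a primitive for which every point of $U$ is a support point or a potential point;*

*iv) there are a monotone map $A:U\to\mathbf R^n$ and a locally Lipschitz function $\psi:U\to[0,\infty)$, with $A$ locally cyclically monotone on $\{\psi>0\}$, such that*
$$\min\{F(x,y),-F(y,x)\}\ge\inf_{0<t\le1}\frac{I_{A,\psi}(x,x_t)}t\qquad\forall x,y\in U.$$

*In this case, for every test pair with $C\subseteq U$, the common solutions are exactly the points $\bar x\in C$ such that*
$$\int_0^1\langle A(\bar x+t(y-\bar x)),y-\bar x\rangle\,dt+(\psi+h)(y)-(\psi+h)(\bar x)\ge0\qquad\forall y\in C.$$

*Proof.* The implication i) ⟹ ii) is trivial. Propositions 2.1 and 3.2 give ii) ⟹ iv). Proposition 1.1 gives iv) ⟹ iii), and Proposition 3.1 gives iii) ⟹ i). The last assertion is Lemma 1.1. ∎

Under additional assumptions, only one of the two mechanisms survives.

COROLLARY 3.1. *Let $F$ satisfy the hypotheses and the equivalent conditions of Theorem 3.1, and let $I$ be the primitive (2.2).*

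*a) If there are no potential points, then for some monotone $A$,*
$$\langle A(x),y-x\rangle\le F(x,y)\le\langle A(y),y-x\rangle\qquad\forall x,y\in U.$$

*b) If there are no support points, for instance if each $F(x,\cdot)$ is strictly concave, then there is a Lipschitz $\phi$ such that $S(C,h)=\operatorname{argmin}_C(\phi+h)$ for all test pairs with $C\subseteq U$.*

*c) If $F$ is real analytic on $U\times U$, then the conclusion of a) or that of b) holds.*

*Proof.* If every point is a support point, choose a support $A(x)$ at each $x$. This gives a). Assertion b) follows from Lemmas 1.2 and 1.1.

For c), put $V(x)=\nabla_yF(x,y)|_{y=x}$. Then $G(x,x+td)=t\langle V(x),d\rangle+o(t)$. By (1.1), used for both signs of $t$, the derivative of $I$ along a line with direction $d$ equals $\langle V,d\rangle$ wherever it exists. So $I$ is the line integral of $V$. If there is a potential point, $DV$ is symmetric on an open set, and hence on $U$. Then $V=\nabla\phi$, and Lemma 1.1 applies. ∎

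We finish by showing that condition ii) cannot be weakened in any of three natural ways.

COUNTEREXAMPLE 1 (segments do not suffice): On the unit disc let $F(x,y)=|x|^2-|y|^2+\det(x,y)$. Along each line $F$ is the increment of a function, so $S(C,h)\ne\emptyset$ whenever $C$ is a segment. But $\min_{|y|=1}F(x,y)=|x|^2-1-|x|<0$ for every $x$, so EP has no solution on the disc with $h=0$. Here $F=I_{A,\psi}$ with $A=R$ and $\psi=1-|x|^2$. So the condition linking $A$ and $\psi$ in iv) cannot be dropped either.

COUNTEREXAMPLE 2 (one problem does not suffice): Let $F(x,y)=-\langle y,y-x\rangle$. Every minimizer of $h-\frac12|\cdot|^2$ on $C$ solves DEP. For $h=0$, a solution of EP is a point of $C$ that maximizes $\langle\bar x,\cdot\rangle$, and a solution of DEP likewise. Now replace $F$ by $F(x,y)=\langle Ry-y,y-x\rangle$ on the unit disc. DEP is a mixed variational inequality with a continuous operator, so it is still solvable for every test pair, by Kakutani's theorem. However, $F(x,y)<0$ for $y=-x/|x|$, and for every $y\ne0$ if $x=0$. So EP has no solution on the disc with $h=0$.

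COUNTEREXAMPLE 3 (the perturbations are needed): Let $K$ be a simplex in $\mathbf R^n$, $n\ge3$, with vertices $a_i$ indexed modulo $n+1$. Choose $r>0$ so small that the balls of radius $2r$ around the vertices are disjoint, and no hyperplane meets all the balls of radius $r$. Put $\delta(x)=\min_i|x-a_i|$, and consider the open set
$$\mathcal P=\{(x,y):\delta(x)>\max(r,\delta(y))\}\ \cup\ \bigcup_i\{(x,y):|x-a_i|<2r,\ |y-a_{i+1}|<r\}.$$
Steps of the first kind decrease $\delta$. Hence every cycle of the relation $\mathcal P$ enters $\{\delta<r\}$, and it then visits all the balls of radius $r$ in turn. In particular, $\mathcal P$ is asymmetric.

Let $\varrho$ be the distance from the complement of $\mathcal P$, and put $F(x,y)=\varrho(y,x)-\varrho(x,y)$. Then $F$ is Lipschitz, EP and DEP coincide, and $F<0$ exactly on $\mathcal P$. Take $h=0$. A compact convex set of dimension less than $n$ contains no cycle, so the finite intersection property gives a solution on it. There is no solution on $K$, since each $x$ satisfies $(x,a_j)\in\mathcal P$ for some $j$.
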